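# Global solution of nonlinear programs with stability constraints on networks of bounded treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies the global solution of nonlinear programs with stability constraints (NPSC) on sparse networks. Each of the $N$ buses has boundedly many variables, and the data are normalized Lipschitz functions that split over buses and lines, as in optimal power flow. The nonsymmetric Jacobian must have distance at least $\delta$ from instability. Suppose that a tree decomposition of bounded width and degree is given, with each bus in at most $1/\epsilon$ bags. Then a dynamic programming algorithm either proves infeasibility or returns a point that has margin at least $\delta-\epsilon$, violates the other constraints by at most $\kappa$, and costs at most $\kappa N$ more than the optimum. It takes $N\kappa^{-O(1)}\exp\big(O(\log^2(1/\epsilon)/\sqrt{\delta\epsilon})\big)$ operations. Under the Exponential Time Hypothesis this exponent is optimal up to the logarithmic factor, already for differential-algebraic systems on trees with an affine Jacobian. If the margin is measured by eigenvalues instead, the problem is NP-hard with a fixed gap. For fixed $\delta$ and $\epsilon$, a weighted margin that allows the slow modes of large power networks is handled in quasi-polynomial time.

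**Keywords** Power systems · Stability constraint · Global optimization · Treewidth · Computational complexity

## 1 Introduction

The subject of this paper is the problem

$$
\begin{aligned}
\min_{x\in X}\ & f(x)\\
\text{s.t. } & h(x)=0,\quad g(x)\le 0,\\
& \phi(A(x))\ge\delta ,
\end{aligned}\tag{1.1}
$$

where $x$ collects the state and control variables of a network with $N$ buses, $A(x)$ is the Jacobian of the network dynamics, $\phi$ is a stability function, and $\delta>0$ is the required margin. Following Tong, Qi, Wu and Wu [18], we call (1.1) a *nonlinear program with stability constraints* (NPSC).

The problem comes from optimal power flow (OPF), whose optimal operating point can be unstable. Building on [14], the authors of [18] replaced the eigenvalue condition by semismooth sufficient conditions. They proved subsequential convergence of a smoothing SQP method to generalized stationary points, and named large-scale problems as the next task. Later work includes local methods for the eigenvalue condition itself [15], decentralized sufficient conditions [20], and semidefinite conditions for particular models, such as lossless networks [4, 22]. Global methods for robust stability measures exist, but they are limited to a few parameters [2, 17]. Without restrictions on the network, even finding a stabilizing feedback is NP-hard [5, 8, 16].

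Much more is known when the stability constraint is absent. Bienstock and Muñoz [7] gave an approximation scheme for OPF on networks of bounded treewidth, polynomial in the size and in the inverse tolerance. See also [11] for trees. These results do not cover (1.1). Stability depends on all buses at once, Lyapunov matrices are dense in general, and stability of a subnetwork is neither necessary nor sufficient for stability of the whole. To our knowledge, no global algorithm polynomial in $N$ was known for general nonsymmetric Jacobians, even on trees.

We take $\phi$ to be the distance to instability, possibly weighted by frequency. It is positive exactly when the equilibrium is stable. Under the assumptions of Sect. 2, we prove two main results.

First, (1.1) can be solved globally, with a loss of $\epsilon$ in the margin and a tolerance $\kappa$ in the other constraints and in the cost per bus (Theorem 5.1). Given a suitable tree decomposition, the time for the unweighted margin is linear in $N$ when the treewidth and degree are bounded. The key is Theorem 3.1, which replaces stability by a list of singular value inequalities that does not depend on $N$. Some of them evaluate the system at Jordan blocks, which excludes unstable eigenvalues far more cheaply than a grid on the half-plane.

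Second, the running time is exponential in $(\delta\epsilon)^{-1/2}$, up to logarithms, and under the Exponential Time Hypothesis (ETH) this is necessary on trees (Theorem 5.2 and Corollary 5.2). Thus the polynomial dependence on the tolerance in [7] is lost when a stability constraint is added. The choice of $\phi$ also matters: with an eigenvalue margin, the problem is NP-hard at treewidth three even for a fixed gap (Theorem 5.3).

Several ingredients have precedents. Rounding variables and partial sums on a tree decomposition follows [7, 11]. The splitting of a sparse semidefinite matrix goes back to [1], and was used frequency by frequency for a fixed network in [3]. The quadratic behavior of a singular value at an extremal frequency was exploited in [10]. Powers of the resolvent are used to locate spectra in [12], and separate frequency bands appear in the reduction of [5].

Section 2 gives the stability functions and the network assumptions. Section 3 reduces stability to finitely many local conditions, and Sect. 4 states the algorithm. Section 5 proves the upper and lower bounds. Section 6 treats a power system model, and Sect. 7 concludes.

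## 2 Stability constraints in network systems

### 2.1 Stability functions

Consider a differential-algebraic system $E\dot\xi=F(\xi,u)$, where $E$ is diagonal with entries $0$ and $1$. Let $A$ be the real Jacobian of $F$ with respect to $\xi$ at an equilibrium. Partition it into a differential part (index 1) and an algebraic part (index 2). If $A_{22}$ is nonsingular, the reduced Jacobian is $A_r=A_{11}-A_{12}A_{22}^{-1}A_{21}$. For $E=I$ we have $A_r=A$.

We write $\sigma(\cdot)$ for the smallest singular value, $\|\cdot\|$ for the Euclidean and spectral norms, and $\mathbb C_+$ for the closed right half-plane.

**Definition 2.1** For $0<\eta\le1$, let

$$
M(z)=zE-A,\qquad \rho(z)=\frac{z+\eta}{z+1},\qquad \phi_j(A)=\inf_{z\in\Omega_j}\frac{\sigma(M(z))}{|\rho(z)|},\tag{2.1}
$$

with the following three choices.

- (i) *Static stability:* $\Omega_1=\mathbb C_+$.
- (ii) *Avoiding saddle-node bifurcation:* $\Omega_2=\{0\}$.
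- (iii) *Avoiding Hopf bifurcation:* $\Omega_3=\mathrm i\mathbb R$.

These are the three requirements considered in [18]. For $\eta=1$ there is no weight, and for $E=I$ the function $\phi_1$ is then the classical distance to instability [19]. A small $\eta$ permits slow modes near the origin (see Sect. 6). We will use that $\eta\le|\rho|\le1$ on $\mathbb C_+$, and that $|\rho(\mathrm it)|$ is nondecreasing for $t\ge0$.

**Proposition 2.1** *Each $\phi_j$ is Lipschitz with constant $1/\eta$. For $j=1,3$, we have $\phi_j(A)>0$ if and only if $A_{22}$ is nonsingular and $A_r$ has no eigenvalue in $\Omega_j$. Also, $\phi_2(A)>0$ if and only if $A$ is nonsingular.*

*Proof* The Lipschitz bound follows from $|\rho|\ge\eta$, and the claim on $\phi_2$ is immediate. If $A_{22}$ is nonsingular, then $M(z)$ is singular exactly at the eigenvalues of $A_r$, and $M(z)^{-1}$ stays bounded as $z\to\infty$. If $A_{22}v_2=0$ with $v_2\ne0$, then $v=(A_{12}v_2/z,v_2)$ satisfies $M(z)v\to0$ as $z\to\infty$. □

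### 2.2 Network structure

The network is a connected graph on $N$ buses. An *element* $e$ is a bus $\{i\}$ or a line $\{i,j\}$. Bus $i$ has variables $x_i\in X_i$, where $X_i$ is a product of at most $p$ sets, each equal to $[-1,1]$ or $\{0,1\}$, and $X=\prod_iX_i$. Bus $i$ also owns at most $p$ rows and the corresponding columns of $A$. We make three assumptions.

**(A1)** We have $f=\sum_ef_e(x_e)$ and $A=\sum_eA_e(x_e)$, where $A_e$ vanishes outside the rows and columns of the buses in $e$. At most $p$ components of $(h,g)$ belong to each element. A component belonging to a line is a single term depending on that line's variables. A component belonging to bus $i$ is a sum of terms depending on $x_e$, one for each $e\ni i$.

**(A2)** All these terms have norm at most $1$ and are $1$-Lipschitz with respect to $\|\cdot\|_\infty$. Moreover, $\|A(x)\|\le1$ on $X$.

**(A3)** We are given a rooted tree in which each node $t$ has at most six children and a nonempty bag $B_t$ of at most $k$ buses. Every element lies in some bag. The bags containing any one bus form a subtree with at most $s$ nodes.

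Thus (A3) provides a tree decomposition with at most $sN$ nodes. Each bus lies in at most $ks$ elements, so

$$
\|A(x)-A(x')\|\le ks\,\|x-x'\|_\infty .\tag{2.2}
$$

A tree of maximum degree $\Delta$ satisfies (A3) with $k=2$ and $s=\Delta$: take the lines as bags, and join the lines at each bus in a path. Wood [21, Theorem 7] proved that every graph of treewidth $w$ has a tree decomposition of width at most $14w+13$ and degree at most six, in which each vertex $i$ lies in at most $\deg(i)+1$ bags. Hence bounded treewidth and bounded degree allow bounded $k$ and $s$.

Throughout, $0<\epsilon\le\delta/2$, $\delta\le1$, $0<\kappa\le1$, and

$$
\Lambda=\log\frac1{\eta\epsilon},\qquad \gamma=\Big(\frac{\eta\epsilon}{20}\Big)^2 .
$$

An *operation* is an arithmetic operation, a comparison, a rounding, or an evaluation of one term in (A1).

## 3 Finite conditions for the stability constraints

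### 3.1 Test matrices

A *test* is a pair $(Z,\tau)$, where $Z$ is a complex matrix of order $m$ and $0<\tau\le1$. It compares $\tau$ with the smallest singular value of

$$
T=Z\otimes E-I_m\otimes A .
$$

We use two families.

*Axis tests.* Let $\theta$ be a power of $1/2$ with $\sqrt{\delta\epsilon}/6<\theta\le\sqrt{\delta\epsilon}/3$. Set $\omega_0=0$ and $\omega_{j+1}=\omega_j+\theta(\omega_j+\eta)$. Stop at the first point that is at least $18/\epsilon$, and call it $R$. Then $R\le25/\epsilon$. The tests have order one:

$$
Z=\mathrm i\omega_j,\qquad \tau=\delta|\rho(\mathrm i\omega_j)| .
$$

*Jordan tests.* For each integer power $r$ of $2$ in $[\delta\eta/8,R]$ and each $b\in\mathbb Z+\frac12$ with $|b|\le9/\delta$, put $c=r(\frac32+\mathrm ib)$ and

$$
m=\Big\lceil2\log_2\frac{40}{\delta|b|}\Big\rceil,\qquad Z=cI_m+rU,\qquad \tau=\frac{\delta|\rho(c)|}5 .
$$

Here $U$ has ones on the superdiagonal and zeros elsewhere.

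For $\phi_1$ we use both families, for $\phi_3$ the axis tests, and for $\phi_2$ only the test at $\omega_0$.

**Theorem 3.1** *The tests satisfy $\|Z\|\le300/(\delta\epsilon)$ and $\sum m^2=O(\Lambda/\sqrt{\delta\epsilon})$. Let $A$ be a real matrix of any order with $\|A\|\le1$, and let $\phi\in\{\phi_1,\phi_2,\phi_3\}$.*

- (i) *If $\phi(A)\ge\delta$, then $\sigma(T)\ge\tau$ for every test.*
- (ii) *If $\sigma(T)^2\ge\tau^2-\gamma$ for every test, then $\phi(A)\ge\delta-\epsilon$.*

*Proof* The norm bound follows from $\|Z\|\le R(\frac52+9/\delta)$. There are $O(\Lambda/\theta)$ axis tests and $O(\Lambda)$ values of $r$. For each $r$, comparison with $\delta^{-1}\int_0^9\log^2(40/t)\,dt$ gives $\sum_bm^2=O(1/\delta)$. Since $\epsilon\le\delta$, the bound on $\sum m^2$ follows.

(i) For axis tests this is the definition of $\phi$. Consider a Jordan test. If $|\zeta|\le1$, then $z=c+r\zeta$ has positive real part, and $|z-c|\le\frac23\min\{|c+\eta|,|c+1|\}$. Hence $|\rho(z)|\ge|\rho(c)|/5$. The function

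$$
W(\zeta)=M(c+r\zeta)^{-1}=\sum_{j\ge0}W_j\zeta^j
$$

is therefore analytic on the closed unit disc, with norm at most $1/\tau$. Since $T=I_m\otimes M(c)+rU\otimes E$, we have $T^{-1}=\sum_{j<m}U^j\otimes W_j$. After reversing the order of the blocks, this matrix is a compression of multiplication by $W$ on $L^2$ of the unit circle. Thus $\|T^{-1}\|\le1/\tau$.

(ii) The hypothesis implies $\sigma(T)\ge\tau-\eta\epsilon/20$. As $|\rho|\ge\eta$, the axis tests give

$$
\sigma(M(\mathrm i\omega_j))\ge(\delta-\epsilon/2)\,|\rho(\mathrm i\omega_j)|,\tag{3.1}
$$

and the Jordan tests give

$$
\sigma(T)>\delta|\rho(c)|/10 .\tag{3.2}
$$

The case $\phi_2$ follows from (3.1). For the other cases we prove

$$
\sigma(M(z))\ge(\delta-\epsilon)|\rho(z)|\tag{3.3}
$$

on successively larger sets.

*The segment $[-\mathrm iR,\mathrm iR]$.* Since $A$ is real, it suffices to consider $z=\mathrm i\omega$ with $\omega$ in an interval $[a,a']=[\omega_j,\omega_{j+1}]$. Suppose that a unit vector $v$ gives $q(\omega)<0$, where

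$$
q(t)=\|M(\mathrm it)v\|^2-(\delta-\epsilon)^2|\rho(\mathrm it)|^2 .
$$

Then $\omega\|Ev\|\le2$, so $\|Ev\|^2\le5/(1+a^2)$. Using $|\rho(\mathrm it)|^2=1-(1-\eta^2)/(1+t^2)$, we obtain on $[a,a']$

$$
q''(t)\le2\|Ev\|^2+\frac6{(1+t^2)^2}\le\frac{16}{1+a^2}.
$$

By (3.1), both $q(a)$ and $q(a')$ are at least $\frac12\delta\epsilon|\rho(\mathrm ia)|^2$. Also $(a'-a)^2\le2\theta^2(a^2+\eta^2)$. Linear interpolation now gives

$$
q(\omega)\ge\min\{q(a),q(a')\}-\frac{2(a'-a)^2}{1+a^2}\ge\Big(\frac{\delta\epsilon}2-4\theta^2\Big)|\rho(\mathrm ia)|^2>0,
$$

a contradiction.

*The points of $\mathbb C_+$ with $|z|\ge R$.* Let $v$ be a unit vector with $\|M(z)v\|\le1$. Then $\|Ev\|\le2/|z|$. Put $v'=(I-E)v+\frac z{\mathrm iR}Ev$. We have

$$
\|v-v'\|\le4/R,\qquad M(\mathrm iR)v'=M(z)v+A(v-v').
$$

From (3.1) at $R$ and $|\rho(\mathrm iR)|\ge1-1/R$,

$$
\|M(z)v\|\ge\Big(\delta-\frac\epsilon2\Big)\Big(1-\frac1R\Big)\Big(1-\frac4R\Big)-\frac4R\ge\delta-\frac\epsilon2-\frac9R\ge\delta-\epsilon .
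$$

This proves (3.3) at these points and completes the case $\phi_3$.

*The remaining half-disc.* Suppose that $M(\lambda)v=0$ with $\|v\|=1$ and $\lambda=a+\mathrm i\omega\in\mathbb C_+$. Then $|\lambda|<R$. Since $\|Ev\|\le\min\{1,1/|\lambda|\}$, we have $\|Ev\|\le2/|\lambda+1|$. Now $M(\mathrm i\omega)v=-aEv$, so (3.3) on the imaginary axis gives

$$
\frac\delta2\,\frac{|\mathrm i\omega+\eta|}{|\mathrm i\omega+1|}\le\frac{2a}{|\lambda+1|}\le\frac{2a}{|\mathrm i\omega+1|}.
$$

Hence $a\ge\delta\eta/4$ and $|\omega|\le4a/\delta$. There is therefore a Jordan test with $r\le a<2r$ and $|\omega-br|\le r/2$.

For this test, $\zeta=(\lambda-c)/r$ satisfies $|\zeta|\le2^{-1/2}$, and $|\lambda+1|\ge|c+1|/2$. Let $u=(1,\zeta,\dots,\zeta^{m-1})^T$. Then $(Z-\lambda I)u=-r\zeta^me_m$ and $T(u\otimes v)=(Z-\lambda I)u\otimes Ev$. Since $\|u\|\ge1$ and $|c+\eta|\ge r|b|$,

$$
\sigma(T)\le\frac{4r\,2^{-m/2}}{|c+1|}\le\frac{4\cdot2^{-m/2}}{|b|}\,|\rho(c)|\le\frac{\delta|\rho(c)|}{10}.
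$$

This contradicts (3.2). Thus $\rho(z)M(z)^{-1}$ is analytic on the closed half-disc. The maximum principle extends (3.3) from its boundary to its interior. □

### 3.2 Local form of a test

Fix $x\in X$ and one test. Assign every element to one bag containing it. This gives $T=\sum_tT_t$, where $T_t$ collects the terms assigned to $t$, including the block of $Z\otimes E$ for each bus assigned to $t$. The matrix $T_t$ involves only the buses of $B_t$, and

$$
\|T_t\|\le\Gamma:=k^2+300/(\delta\epsilon).
$$

Write a vector on which $T$ acts as $v=(v_i)$, with one block for each bus. Let $s_i\le s$ be the number of bags containing $i$. Let $C_t$ be the intersection of $B_t$ with its parent's bag, with $C_t=\emptyset$ at the root. For $i\in C_t$, introduce a vector $y_{t,i}$ of the same size as $v_i$, and set $y_{t,i}=0$ otherwise. With $t'$ ranging over the children of $t$, define

$$
r_{t,i}=(T_tv)_i+\sum_{t'}y_{t',i}-y_{t,i}\qquad(i\in B_t),
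$$

$$
q_t=\sum_{i\in B_t}s_i\|r_{t,i}\|^2-\hat\tau^2\sum_{i\in B_t\setminus C_t}\|v_i\|^2,\qquad \hat\tau^2=\tau^2-\frac\gamma2>0 .
$$

Let $\chi_t$ be the vector formed by the $v_i$ with $i\in B_t$, by $y_t$, and by the $y_{t'}$. Let $\xi_t=(v_i,y_{t,i})_{i\in C_t}$, which has dimension at most $2kpm$. For Hermitian matrices $S_t$ and a number $\mu\ge0$, consider the conditions

$$
q_t+\sum_{t'}\xi_{t'}^*S_{t'}\xi_{t'}-\xi_t^*S_t\xi_t+\mu\|\chi_t\|^2\ge0\quad\text{for all }\chi_t .\tag{3.4}
$$

Each is a matrix inequality that depends on $x$ only through the buses of $B_t$.

**Proposition 3.1**

- (i) *If $\sigma(T)\ge\hat\tau$, there are Hermitian $S_t$ with $\|S_t\|\le4s^2\Gamma^2$ that satisfy (3.4) at every node with $\mu=0$.*
- (ii) *If (3.4) holds at every node, then $\sigma(T)^2\ge\hat\tau^2-9s^3\Gamma^2\mu$.*

*Proof* Summing over the bags containing $i$ gives $\sum_tr_{t,i}=(Tv)_i$. By the Cauchy–Schwarz inequality,

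$$
Q(v,y):=\sum_tq_t\ge\|Tv\|^2-\hat\tau^2\|v\|^2 .\tag{3.5}
$$

Equality holds when $r_{t,i}=(Tv)_i/s_i$ for all $t,i$. This is achieved by

$$
y_{t,i}=\sum_{t''}\big[(T_{t''}v)_i-(Tv)_i/s_i\big],
$$

where $t''$ ranges over the nodes of the subtree rooted at $t$ whose bags contain $i$. For this choice, $\|y_{t,i}\|\le2\sum_{t''}\|(T_{t''}v)_i\|$, with the sum now over all bags containing $i$. Since

$$
\sum_t\|T_tv\|^2\le s\Gamma^2\|v\|^2,\tag{3.6}
$$

we obtain $\|y\|^2\le4s^3\Gamma^2\|v\|^2$.

(i) By (3.5), $Q\ge0$. Let $Q_t$ be the part of $Q$ contributed by the subtree rooted at $t$. The forms $Q_t$ and $Q-Q_t$ share only the variables $\xi_t$. Let $\psi_t(\xi_t)$ be the infimum of $Q_t$ over its other variables.

If all variables except $\xi_t$ vanish, then (3.6) shows that

$$
\sum_{t'',i}s_i\|r_{t'',i}\|^2\le s\big(2s\Gamma^2\|v\|^2+4\|y_t\|^2\big)\le4s^2\Gamma^2\|\xi_t\|^2 .
$$

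Setting the other variables of $Q_t$ to zero therefore gives $\psi_t\le4s^2\Gamma^2\|\xi_t\|^2$. Setting the other variables of $Q-Q_t$ to zero and using $Q_t\ge-(Q-Q_t)$ gives $\psi_t\ge-4s^2\Gamma^2\|\xi_t\|^2$.

A finite partial infimum of a Hermitian form is a Hermitian form, given by a generalized Schur complement. Hence $\psi_t=\xi_t^*S_t\xi_t$ with the stated norm bound. Finally, $\psi_t$ is the infimum of $q_t+\sum_{t'}\psi_{t'}$ over the variables of $\chi_t$ outside $\xi_t$. This implies (3.4).

(ii) Sum (3.4) over all nodes, with $y$ chosen to give equality in (3.5). The terms containing $S_t$ cancel, and

$$
\sum_t\|\chi_t\|^2\le s\|v\|^2+2\|y\|^2\le9s^3\Gamma^2\|v\|^2 .\qquad\square
$$

The loss in (ii) involves $s$ but not the number of nodes. This is why the matrices $S_t$ can be rounded to a precision independent of $N$ when $s$ is bounded.

## 4 A dynamic programming algorithm

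The algorithm searches simultaneously for the operating point and for the matrices in (3.4).

**Algorithm 4.1**

*Step 0. (Initialization)* Construct the tests of Sect. 3.1. Set $\mu=\gamma/(18s^3\Gamma^2)$, and let $\nu$ be the largest power of $1/2$ not exceeding $\min\{\gamma,\kappa\}/(8ks)$. Restrict the coordinates of $x$ to multiples of $\nu$. Let $\hat h,\hat g$ be obtained from $h,g$ by rounding every term to a nearest multiple of $\nu$.

*Step 1. (Labels)* A label of a node $t$ consists of:

- (a) a grid value of $x_i$ for each $i\in C_t$;
- (b) a *partial sum* in $\nu\mathbb Z\cap[-2ks,2ks]$ for each component of $(h,g)$ belonging to a bus in $C_t$;
- (c) a Hermitian matrix $S_t$ for each test, whose entries have real and imaginary parts that are multiples of $\mu/(14kpm)$ and at most $4s^2\Gamma^2+1$ in absolute value.

The root has only the empty label.

*Step 2. (Local check)* A configuration at $t$ consists of grid values of $x_i$ for $i\in B_t$, and labels of $t$ and of its children. It is *admissible* if the following hold.

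- (a) The labels agree with these values of $x$.
- (b) For each component belonging to a bus $i\in B_t$, add the children's partial sums to the rounded terms assigned to $t$. If $i\in C_t$, the result equals the partial sum in the label of $t$. Otherwise it satisfies $|\hat h|\le\kappa/2$ or $\hat g\le\kappa/2$, according to the type of the component. The components belonging to lines assigned to $t$ satisfy the same bounds.
- (c) Inequality (3.4) holds for every test.

*Step 3. (Recursion)* Proceed from the leaves to the root. The value of a label of $t$ is the minimum, over admissible configurations with that label, of the terms $f_e$ assigned to $t$ plus the values of the children's labels. An empty minimum is $+\infty$.

*Step 4. (Termination)* If the value at the root is $+\infty$, report infeasibility. Otherwise trace back the minimizers and return the resulting point $\hat x$.

*Remark 4.1* Only $\tau^2$ occurs in (3.4), and semidefiniteness can be checked by symmetric Gaussian elimination. The algorithm computes no eigenvalues and needs no starting point or constraint qualification.

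## 5 Global optimality and complexity

### 5.1 Upper bound

Let $f^*$ be the optimal value of (1.1), with $f^*=+\infty$ if the problem is infeasible.

**Theorem 5.1** *Assume (A1)–(A3), and let $\phi\in\{\phi_1,\phi_2,\phi_3\}$. Algorithm 4.1 either correctly reports that (1.1) is infeasible, or returns $\hat x\in X$ with*

$$
\phi(A(\hat x))\ge\delta-\epsilon,\qquad \|h(\hat x)\|_\infty\le\kappa,\qquad g(\hat x)\le\kappa,\qquad f(\hat x)\le f^*+\kappa N .\tag{5.1}
$$

*The number of operations is at most*

$$
N\Big(\frac{2ks}\kappa\Big)^{O(kp)}\exp\Big(O\Big(\frac{k^2p^2}{\sqrt{\delta\epsilon}}\,\log\frac1{\eta\epsilon}\,\log\frac{kps}{\eta\epsilon}\Big)\Big).\tag{5.2}
$$

*For $\phi_2$ it is at most $N\big(kps/(\kappa\eta\epsilon)\big)^{O(k^2p^2)}$.*

*Proof* Call a choice of one admissible configuration at every node *consistent* if each node has the same label in its own configuration and in its parent's. The bags containing a bus form a subtree, so a consistent choice defines a point $x\in X$. By induction from the leaves, Step 3 minimizes $f(x)$ over all consistent choices.

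First, consider any consistent choice. Step 2(b) bounds the complete sums $\hat h,\hat g$, and these differ from $h,g$ by at most $ks\nu\le\kappa/8$. By Proposition 3.1(ii), every test satisfies

$$
\sigma(T)^2\ge\hat\tau^2-\gamma/2=\tau^2-\gamma .
$$

Theorem 3.1(ii) then gives $\phi(A(x))\ge\delta-\epsilon$. This proves the first three inequalities in (5.1).

Second, suppose that (1.1) is feasible. Its feasible set is compact, so there is a minimizer $x^*$. Choose a grid point $\tilde x\in X$ with $\|\tilde x-x^*\|_\infty\le\nu$. The rounded constraints at $\tilde x$ differ from the exact ones at $x^*$ by at most $2ks\nu\le\kappa/4$. Their partial sums therefore pass Step 2(b).

By Theorem 3.1(i) and (2.2), every test at $\tilde x$ satisfies $\sigma(T)\ge\tau-\gamma/8\ge\hat\tau$. Take the matrices $S_t$ of Proposition 3.1(i) and round them to the grid of Step 1(c), keeping them Hermitian. Each changes by at most $\mu/7$ in norm. At most seven of them occur in each inequality (3.4), so the rounded matrices pass Step 2(c).

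Thus $\tilde x$ comes from a consistent choice, and the algorithm does not report infeasibility. There are at most $ksN$ elements, so

$$
f(\hat x)\le f(\tilde x)\le f^*+ksN\nu\le f^*+\kappa N .
$$

Finally, we count operations. Parts (a) and (b) of a label take $(2ks/\nu)^{O(kp)}$ values. Part (c) has at most $4k^2p^2\sum m^2$ real parameters, each taking $(kps/(\eta\epsilon))^{O(1)}$ values. A configuration has at most seven labels and $kp$ further grid coordinates. It is checked in a number of operations polynomial in $k$, $p$ and $\sum m^2$. There are at most $sN$ nodes. The bound on $\sum m^2$ in Theorem 3.1 now gives (5.2). For $\phi_2$, use $\sum m^2=1$. □

**Corollary 5.1** *Assume (A1)–(A3) with $k$ and $p$ fixed. The guarantee of Theorem 5.1 is obtained at the following costs.*

- (i) *If $\eta=1$ and $s\le1/\epsilon$, the cost is $N\kappa^{-O(1)}\exp\big(O(\log^2(1/\epsilon)/\sqrt{\delta\epsilon})\big)$.*
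- (ii) *If $\delta,\epsilon,\eta$ are fixed and $s=O(N)$, the cost is polynomial in $N$ and $1/\kappa$.*
- (iii) *If $\delta,\epsilon$ are fixed, $s=O(N)$ and $\eta\ge N^{-O(1)}$, the cost is $\kappa^{-O(1)}\exp(O(\log^2N))$.*

*Proof* Substitute in (5.2). □

Parts (ii) and (iii) apply to every network of bounded treewidth, whatever its degree. Indeed, a decomposition of bounded width with $O(N)$ nodes can be found in linear time [9] and made binary by duplicating bags.

*Remark 5.1* The tolerance $\kappa$ enters polynomially, so an exact equilibrium can be recovered. Suppose that $h=F$ and that $A$ is the Jacobian of $F$ with respect to the states. Suppose also that $A$ is Lipschitz with Euclidean constant $c\ge1$ on the unit ball around $\hat x$. We have $\sigma(A(\hat x))\ge\eta\delta/2$. If $\kappa\le\eta^2\delta\epsilon/(4c\sqrt{pN})$, the Newton–Kantorovich theorem gives an exact equilibrium with the same controls, within distance $\eta\epsilon/c$ of $\hat x$. By Proposition 2.1, its margin is at least $\delta-2\epsilon$.

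### 5.2 Lower bounds

We now show that the stability constraint alone forces the exponent $(\delta\epsilon)^{-1/2}$. Each occurrence of a literal in a formula receives its own frequency. The margin drops only when two resonators with the same frequency are both connected to the network.

**Theorem 5.2** *Let $\eta=1$, and let $\delta,\epsilon$ be powers of $1/4$ with $\delta\le4^{-5}$ and $\epsilon\le\delta/64$. Consider a formula with three literals per clause, repetitions allowed, in which every variable occurs at most four times. Suppose that it has $J\le1/(480\sqrt{\delta\epsilon})$ occurrences of literals.*

*In time polynomial in $1/\epsilon$, one can construct a differential-algebraic system satisfying (A1)–(A2) with $p=8$. Its network is a tree with $O((\delta\epsilon)^{-1/2})$ buses and degree at most $4\sqrt{\delta/\epsilon}$, the set $X$ is a box, and $A(x)$ is affine. Moreover:*

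- (i) *if the formula is satisfiable, then $\phi_1(A(x))\ge\delta$ for some $x\in X$;*
- (ii) *otherwise, $\phi_3(A(x))<\delta-\epsilon$ for all $x\in X$.*

*Proof* We construct a complex matrix $A$. Separating real and imaginary parts gives a real matrix unitarily similar to $A\oplus\bar A$, which has the same margins. Put

$$
d=\delta+\epsilon,\qquad a=3\sqrt\epsilon,\qquad \ell=\frac1{1024\,\delta},\qquad \omega_j=120j\sqrt{\delta\epsilon}\le\frac14\quad(1\le j\le J).
$$

*The network.* Take a path of $2\ell$ buses with algebraic variables $y_1,\dots,y_{2\ell}$. Attach one leaf for each Boolean variable, spreading these leaves evenly over the first half of the path. Attach one leaf for each clause, spreading these evenly over the second half.

Occurrence $j$ has a differential variable $u_j$ at the leaf of its Boolean variable, and a differential variable $w_j$ at the leaf of its clause. Let these leaves be attached at positions $n(j)\le\ell$ and $n'(j)>\ell$. With $D_j=z+d-\mathrm i\omega_j$ and $y_0=0$, define $A$ by letting $M(z)(u,y,w)$ have the components

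$$
D_ju_j,\qquad r_n=\frac{y_n-y_{n-1}}4-a\sum_{j:\,n(j)=n}\alpha_ju_j,\qquad D_jw_j-a\beta_jy_{n'(j)} .\tag{5.3}
$$

A Boolean variable has one control $x\in[-1,1]$. Its positive occurrences have $\alpha_j=(1-x)/2$, and its negative occurrences have $\alpha_j=(1+x)/2$. A clause has two controls $x',x''\in[-1,1]$. Its three values of $\beta_j$ are

$$
\frac{1+x'}2,\qquad\frac{1+x''}2,\qquad-\frac{x'+x''}2 .
$$

These lie in $[-1,1]$, sum to one, and can form any coordinate unit vector.

Each path bus has at most $\lceil J/\ell\rceil\le3\sqrt{\delta/\epsilon}$ leaves, each with at most four complex variables. The part of $A$ without the couplings $\alpha_j,\beta_j$ has norm at most $1/2$. The couplings have squared norm at most $12a^2\sqrt{\delta/\epsilon}=108\sqrt{\delta\epsilon}<1/4$. So $\|A(x)\|\le1$, and the other structural claims are immediate.

(i) Choose the controls from a satisfying assignment, with $x=1$ for true and $x=-1$ for false. In each clause, let $\beta$ select one true literal. Then

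$$
\alpha_j,\beta_j\in\{0,1\},\qquad\alpha_j\beta_j=0\quad\text{for all }j .\tag{5.4}
$$

Fix $z\in\mathbb C_+$, and put

$$
G_j=|D_j|^2-\delta^2\ge2\delta\epsilon+(\operatorname{Im}z-\omega_j)^2,\qquad P=\sum_j\frac{\alpha_j}{G_j},\qquad P'=\sum_j\frac{\beta_j}{G_j}.
$$

A frequency nearest to $\operatorname{Im}z$ contributes at most $1/(2\delta\epsilon)$. By (5.4), it contributes to at most one of $P$ and $P'$. The other frequencies contribute to each sum at most

$$
\frac2{14400\,\delta\epsilon}\sum_{n\ge0}\frac1{(n+\frac12)^2}<\frac1{1440\,\delta\epsilon}.
$$

Consequently,

$$
16\,\delta^2(2\ell+a^2P)(2\ell+a^2P')\le16\Big(\frac1{512}+\frac1{160}+\frac92\Big)\Big(\frac1{512}+\frac1{160}\Big)<1 .\tag{5.5}
$$

Let $v=(u,y,w)$, $Y=\max_n|y_n|$ and $V=\|r\|^2+\sum_jG_j|u_j|^2$. Summing the middle components of (5.3) and applying the Cauchy–Schwarz inequality gives

$$
Y^2\le16\Big(\sum_n|r_n|+a\sum_j\alpha_j|u_j|\Big)^2\le16(2\ell+a^2P)V .
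$$

Completing the square shows that $|D_jw_j-b|^2-\delta^2|w_j|^2\ge-\delta^2|b|^2/G_j$ for every $b\in\mathbb C$. Hence, by (5.5),

$$
\|M(z)v\|^2-\delta^2\|v\|^2\ge V-\delta^2(2\ell+a^2P')Y^2\ge0 .
$$

(ii) Given any controls, declare a Boolean variable true when its control is nonnegative. Every false literal then has $\alpha_j\ge1/2$. Some clause has only false literals, and one of them has $\beta_j\ge1/3$. For this occurrence, $1/6\le\alpha_j\beta_j\le1$.

Take $z=\mathrm i\omega_j$, $u_j=w_j=1$, and $u_l=0$ for $l\ne j$. Let $y_n=4a\alpha_j$ for $n\ge n(j)$, and $y_n=0$ otherwise. For $l\ne j$, let $w_l=a\beta_ly_{n'(l)}/D_l$. All components of (5.3) then vanish except two, which equal $d$ and

$$
d-36\epsilon\alpha_j\beta_j\in[0,\delta-5\epsilon].
$$

Since $\|v\|^2\ge2$,

$$
\sigma(M(z))^2\le\frac{(\delta+\epsilon)^2+(\delta-5\epsilon)^2}2=\delta^2-4\delta\epsilon+13\epsilon^2<(\delta-\epsilon)^2 .\qquad\square
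$$

**Corollary 5.2** *Let $\eta=1$, $p=8$ and $\phi\in\{\phi_1,\phi_3\}$. Under ETH, no algorithm attains the guarantee of Theorem 5.1 in time $2^{o(1/\sqrt{\delta\epsilon})}N^{O(1)}$ on trees of degree at most $1/\epsilon$, even with $f=0$ and no constraints $h,g$. This remains true if $\delta=4^{-5}$ is fixed. It also remains true if $\epsilon=\delta/64$ and the degree is at most $32$.*

*Proof* By [13], ETH excludes time $2^{o(J)}$ for 3-SAT with $J$ occurrences of literals. Replace each variable by one copy per occurrence, and link the copies by a cycle of implications. Repeat one literal in each new clause. The size grows linearly, and each variable now occurs at most four times.

In either parameter regime, choose admissible $\delta,\epsilon$ with $(\delta\epsilon)^{-1/2}=\Theta(J)$, large enough for Theorem 5.2. Since $\phi_1\le\phi_3$, an algorithm with the stated guarantee returns a point exactly when the formula is satisfiable. □

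Corollary 5.1(i) applies to the same trees. The upper and lower exponents therefore differ only by a factor $O(\log^2(1/\epsilon))$.

*Remark 5.2* Exponentially many labels are necessary without any complexity assumption. Cut the path in (5.3) at its middle line. Suppose that the two sides must each accept a common label, using only their own data. Require some label to be accepted when $\phi_1\ge\delta$, and none when $\phi_1<\delta-\epsilon$. By the proof above, all $2^J$ systems with $\alpha\in\{0,1\}^J$ and $\beta=1-\alpha$ are accepted. No two can share a label, since exchanging their halves produces a system with some $\alpha_j\beta_j=1$. Thus such a certificate needs $\Omega((\delta\epsilon)^{-1/2})$ bits on that line.

The last result shows that the singular value margin cannot be replaced by an eigenvalue margin.

**Theorem 5.3** *Consider systems satisfying (A1)–(A2) with $E=I$, $p=1$, binary controls and affine $A(x)$, on networks of degree and treewidth at most three. It is NP-hard to distinguish between the following cases:*

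- (i) *for some $x$, all eigenvalues of $A(x)$ equal $-1/24$;*
- (ii) *for every $x$, some eigenvalue of $A(x)$ has real part at least $1/24$.*

*Proof* Take an instance $a_1,\dots,a_n$ of PARTITION with sum $W>0$. Append zeros so that $n\ge\max\{2,\log_2W\}$. Put $c_j=(2x_j-1)a_j/W$ for $x_j\in\{0,1\}$.

Let $B$ be the weighted adjacency matrix of the following digraph. The arcs $u_j\to u_{j+1}$ and $w_j\to w_{j+1}$ for $j<n$, and the arc $w_n\to u_1$, have weight one. The arcs $u_j\to w_j$ have weight $c_j$. The underlying graph is a ladder with one extra edge, and $\|B\|\le2$.

Every directed cycle uses $w_n\to u_1$ and has length $n+1$. Therefore

$$
\det(\lambda I-B)=\lambda^{n-1}\Big(\lambda^{n+1}-\sum_jc_j\Big).
$$

If $x$ encodes an equal partition, $B$ is nilpotent. Otherwise $|\sum_jc_j|\ge1/W\ge2^{-n}$. Then $B$ has $n+1\ge3$ equally spaced eigenvalues on a circle of radius at least $1/2$, and one of them has real part at least $1/4$. The matrix $A=(B-I/8)/3$ has the required properties. □

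## 6 Power system example

We apply the results to a structure-preserving model [6] of the type used in [18], with an infinite bus as the reference. In this section $\theta_i$ and $V_i$ are the bus angles and voltage magnitudes. The electrical injections are

$$
P_i^e=V_i\sum_jV_j(G_{ij}\cos\theta_{ij}+B_{ij}\sin\theta_{ij}),\qquad Q_i^e=V_i\sum_jV_j(G_{ij}\sin\theta_{ij}-B_{ij}\cos\theta_{ij}),
$$

and the dynamics are

$$
\begin{cases}
\dot\theta_i=\omega_i,\quad m_i\dot\omega_i=P_i-d_i\omega_i-P_i^e &\text{at generator buses},\\
d_i\dot\theta_i=P_i-P_i^e&\text{at load buses},\\
0=Q_i(V_i)-Q_i^e&\text{where }V_i\text{ is not held fixed}.
\end{cases}\tag{6.1}
$$

Line losses are allowed. The power flow equations, operating limits, generation cost and unreduced Jacobian all have the form (A1). Keeping the algebraic variables matters here, because their elimination destroys sparsity.

Suppose that the degrees, admittances and variable ranges are bounded, and that the costs and load characteristics are bounded together with their first two derivatives. Suppose also that $m_i,d_i$ lie between two positive constants. Then rescaling by constants independent of $N$ gives (A2). Dividing $A$ by $c\ge1$ divides each $\phi_j$ by at most $c^2$, because $|\rho(cz)|\ge|\rho(z)|/c$ on $\mathbb C_+$. Hence Theorem 5.1 applies to OPF with any of the three stability constraints.

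Large networks have slow modes. On a uniform lossless path with one infinite bus, for example, $\sigma(A)=O(N^{-2})$, so a fixed unweighted margin is unattainable. The weight $\rho$ removes this obstruction.

**Proposition 6.1** *Let the network in (6.1) be connected and lossless, with bounded degree and fixed voltage magnitudes. Suppose that the numbers $m_i$, $d_i$ and the line weights $V_iV_jB_{ij}\cos\theta_{ij}$ lie between two positive constants. For $\eta=N^{-2}$, we have $\phi_1(A)\ge\delta_0$, where $\delta_0>0$ is independent of $N$.*

*Proof* Below, $c$ and $C$ are positive constants independent of $N$. We have $\|A\|\le C$, and $\sigma(zI-A)\ge1$ when $|z|\ge\|A\|+1$. It remains to consider bounded $z\in\mathbb C_+$.

Let $(zI-A)(\theta,\omega)=r$. Eliminating $\omega$ gives

$$
(z^2\mathsf M+z\mathsf D+\mathsf L)\theta=b,\qquad\|b\|\le C\|r\| .
$$

Here $\mathsf M\succeq0$ and $\mathsf D\succeq cI$ are diagonal, and $\mathsf L$ is the weighted Laplacian grounded at the infinite bus. Summing differences along paths to that bus shows that $\mathsf L\succeq cN^{-2}I$.

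If $\theta\neq0$, let $m,d,l$ be the Rayleigh quotients of these three matrices at $\theta$, and put $q=z^2m+zd+l$. Since $\operatorname{Re}(\bar zq)\ge d|z|^2$, we have $|q|\ge d|z|$. Also $l\le|q|+C|z|$. Hence $|q|\ge c(|z|+\eta)$, and so

$$
\|\theta\|\le\frac{C\|r\|}{|z|+\eta}.
$$

The same bound holds for $\omega$, because $\|\omega\|\le|z|\|\theta\|+\|r\|$. Thus $\sigma(zI-A)\ge c(|z|+\eta)\ge c|\rho(z)|$. □

A fixed weighted margin is therefore a meaningful requirement for arbitrarily large networks, and Corollary 5.1(iii) handles it in quasi-polynomial time at bounded treewidth. With losses and variable voltages, the attainable $\delta$ depends on the data, but Theorem 5.1 applies unchanged.

## 7 Conclusions

Under (A1)–(A3), NPSC with a singular value margin can be solved globally to prescribed tolerances. For the unweighted margin and bounded $k,p,s$, the cost is linear in the number of buses. Its dependence on the margin and the tolerance is exponential in $(\delta\epsilon)^{-1/2}$ up to logarithms, and under ETH this dependence is necessary on trees. With an eigenvalue margin, the problem is NP-hard even for a fixed gap.

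These are complexity results. The constants in Algorithm 4.1 are large, and it has not been implemented. The hard instances are general network systems, and we have not shown that they can be realized by the physical model (6.1). Whether that model permits a faster algorithm remains open.
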